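\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\Z}{{\mathcal Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{{\rm dist}}

\title{Draining Solutions of the Hamilton-Jacobi Equation for Exit Time
Problems: Critical Values, Eikonal Equations, and Shape-From-Shading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider undiscounted exit time problems with compact control set,
Lipschitz dynamics, continuous nonnegative Lagrangian, and small-time
controllability at the target. Malisoff proved that a continuous
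bounded-from-below solution of the Hamilton-Jacobi equation that vanishes on
the target is the value function $v$, provided that all motion off the target
has positive cost and all unbounded trajectories have infinite cost. We drop
both hypotheses and impose a topological side condition, called draining, which
is vacuous when they hold. Such a solution then falls short of $v$ by at most
the Lebesgue measure of a set of critical values of $v$. The bound is sharp,
and it gives uniqueness whenever that set is null. The underlying comparison
theorem holds for semicontinuous sub- and supersolutions of Isaacs equations,
without controllability. As an application, a shape-from-shading solution on a
bounded planar domain, for vertical light and a positive $C^{1,1}$ intensity,
is determined by its values on the boundary and at local minima, whatever the
singular set. This fails for $C^{1,\alpha}$ intensities, for every $\alpha<1$.

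\medbreak
\noindent{\bf Key Words and Phrases:} viscosity solutions, exit time problems,
differential games, Sard's theorem

\medbreak
\noindent{\bf AMS Subject Classification:} 35F21, 49L25, 49N70
\end{abstract}

\section{Introduction}

If the Lagrangian of an exit time problem vanishes outside the target $\T$, or
decays at infinity, then the Hamilton-Jacobi-Bellman equation (HJBE) can have
many solutions that are zero on $\T$. Malisoff \cite[Theorem 1]{Mal} showed that
no continuous bounded-from-below solution of this kind differs from the value
function $v$, under a positivity condition $(H_5)$ and an affordability
condition $(H_6)$, both recalled below. Together they force every trajectory of
finite cost to reach $\T$ or to accumulate there. A single cost-free rest point
outside $\T$ violates $(H_5)$. In shape-from-shading, this excludes images with
an interior point of maximal brightness (cf.\ \cite[Remark 6.7]{Mal}).

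Other work on this question follows three main lines. First, Soravia \cite{Sor}
and Motta \cite{Mot} identified the extremal solutions. Building on this, Motta
and Sartori \cite{MS} obtained uniqueness of nonnegative solutions when the
controller gains nothing by staying away from the target, and noted that this
covers the hypotheses of \cite{Mal}. Their condition also fails if there is a
cost-free rest point where $v>0$. Second, for convex coercive Hamiltonians one
can prescribe the solution on the whole Aubry set and at infinity
\cite{FS,IM,LRT}; see \cite{DLS} for a version in metric spaces. Third, for
coercive Hamiltonians one can strengthen the notion of viscosity solution
\cite{CS1,CS2}. Prados, Camilli and Faugeras \cite{PCF} used a notion of this
type to characterize shape-from-shading solutions by their minima, and Dupuis
and Oliensis \cite{DO} had used minima to reconstruct classical solutions. We
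owe to \cite{DO,PCF} the idea that minima are what distinguishes solutions.

In this paper we keep the usual notion of viscosity solution and the standard
hypotheses $(H_1)$-$(H_4)$ of \cite{Mal}, and we assume neither $(H_5)$,
$(H_6)$, nor coercivity. We say that a function \emph{drains} at $x$ if $x$ can
be connected to $\T$ without going appreciably uphill. We require this only at
points from which $\T$ can be avoided forever at finite cost. Under
$(H_5)$-$(H_6)$ there are no such points. For bounded-from-below solutions $w$
that vanish on $\T$ and meet this requirement, we prove
\[
\big|\,[0,v(x))\setminus\Sigma(v)\,\big|\;\le\; w(x)\;\le\; v(x),
\]
where $|\cdot|$ is Lebesgue measure and $\Sigma(v)$ is a closed set of critical
values of $v$. The theorem of \cite{Mal} belongs to the case where $\Sigma(v)$
is empty. Uniqueness persists whenever $\Sigma(v)$ is null, so it becomes a
question of Sard type. The following example shows that the measure of
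$\Sigma(v)$ is the right quantity.

\begin{example}\label{ex}
Let $S\subset(0,\infty)$ be closed in $\R$, and let $\rho\ge0$ be a smooth
Lipschitz function with zero set $S$. Take $\T=(-\infty,0]$, allow the two
velocities $-1$ and $-\rho(x)$, and charge the distance traveled. Then
$v(x)=\max\{x,0\}$, and the HJBE is
\[
\max\{w'(x)-1,\ \rho(x)(w'(x)-1)\}=0,\qquad x>0 .
\]
It requires $w'=1$ off $S$, but only $w'\le1$ on $S$. Hence
$w(x)=|[0,v(x))\setminus S|$ is also a viscosity solution. It is nondecreasing,
so it drains everywhere. Here $\Sigma(v)=S$ (cf.\ Remark \ref{sharp}).
\end{example}

The paper is arranged as follows. Definitions are in \S\ref{dh}. In
\S\ref{main} we state the main result and a comparison theorem for Isaacs
equations from which it follows. The lemmas are in \S\ref{ml} and the proofs in
\S\ref{prf}. In \S\ref{app} we verify the Sard property from the data for
Fuller problems, a nonconvex game, and eikonal and shape-from-shading
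equations. For the last two we find the exact smoothness threshold on the
H\"older scale. In \S\ref{least} we identify the smallest solution in our class
when $\R^N\setminus\T$ is bounded and $v$ is finite, which gives a necessary
and sufficient condition for uniqueness in that case.

\section{Definitions and Hypotheses}\label{dh}

Throughout, $\T\subset\R^N$ is closed and nonempty, and
$\Omega:=\R^N\setminus\T$. We study
\begin{equation}\label{hj}
H(x,Dw(x))=0\ \text{ in }\Omega,\qquad
H(x,p):=\min_{b\in B}\max_{a\in A}\{-f(x,a,b)\cdot p-\ell(x,a,b)\}.
\end{equation}
In the {\bf control case}, $B$ is a single point and \eqref{hj} is the HJBE of
\cite{Mal}. Let $F(x)$ be the convex hull of
$\{(f(x,a,b),\ell(x,a,b)):a\in A,\ b\in B\}$. A {\bf trajectory} from $x$ is a
locally absolutely continuous pair $(y,c):[0,\infty)\to\R^N\times\R$ with
\[
(\dot y,\dot c)\in F(y)\ \text{ a.e.},\qquad y(0)=x,\quad c(0)=0 .
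\]
By Filippov's selection theorem, these are the responses to relaxed controls
together with their accumulated costs. We number the hypotheses as in
\cite{Mal}.

\begin{itemize}
\item[$(H_1)$] $A$ and $B$ are nonempty compact metric spaces.
\item[$(H_2)$] (Control case only.) For each $\eps>0$, the points that can be
steered to $\T$ in time less than $\eps$ form a neighborhood of $\T$.
\item[$(H_3)$] $f:\R^N\times A\times B\to\R^N$ is continuous, and Lipschitz in
$x$ with a constant $L$ independent of $(a,b)$.
\item[$(H_4)$] $\ell:\R^N\times A\times B\to[0,\infty)$ is continuous.
\end{itemize}
The next two conditions are assumed only where we say so.
\begin{itemize}
\item[$(H_5)$] Every trajectory from a point of $\Omega$ has $c(t)>0$ for all
$t>0$.
\item[$(H_6)$] For every trajectory with $c(\infty)<\infty$, the curve $y$ is
bounded.
\end{itemize}
In the control case, the {\bf value function} is
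\[
v(x):=\inf\{c(t):\ (y,c)\text{ is a trajectory from }x,\ t\ge0,\ y(t)\in\T\}
\in[0,\infty].
\]

A {\bf subsolution} is an upper semicontinuous $u:\R^N\to\R$ such that
$H(x,D\phi(x))\le0$ whenever $\phi\in C^1$ and $u-\phi$ has a local maximum at
$x\in\Omega$. A {\bf supersolution} is lower semicontinuous and satisfies the
opposite inequality at local minima. We write $w^\star$ and $w_\star$ for the
upper and lower semicontinuous envelopes of $w$ on $\R^N$. A {\bf solution} is a
locally bounded $w$ such that $w^\star$ is a subsolution and $w_\star$ is a
supersolution.

\begin{definition}
A trajectory {\bf stalls} if $c(\infty)<\infty$ and the closure of
$y([0,\infty))$ lies in $\Omega$. We let $e(x)$ be the infimum of $c(\infty)$
over the stalling trajectories from $x$, with $e(x)=\infty$ if there are none.
The set of {\bf critical values} of $u:\R^N\to(-\infty,\infty]$ is the closed set
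\[
\Sigma(u):=\bigcap_{\eps>0}\overline{\{t\in\R:\ u_\star(x)\le t\le u^\star(x)
\text{ for some $x$ with }e(x)<\eps\}} .
\]
\end{definition}

For continuous $u$, this says that $t\in\Sigma(u)$ if and only if
$u(x_n)\to t$ and $e(x_n)\to0$ along some sequence. The sequence may be
unbounded, like a Palais-Smale sequence. We also let $\Z$ be the set of initial
points of trajectories that stay in $\bar\Omega$ and have $c\equiv0$. In many
cases $\Sigma(u)\subset u(\Z)$ (cf.\ Lemma \ref{loc}).

\begin{definition}
A function $w:\R^N\to\R$ {\bf drains} at $x$ if, for each $\eps>0$, there is a
connected set $P$ that contains $x$, meets $\T$, and satisfies
$\sup_Pw\le w(x)+\eps$. Our side condition is
\begin{itemize}
\item[$(D_w)$] $w$ is bounded from below, and drains at each $x$ with
$e(x)<\infty$.
\end{itemize}
A solution $w$ is {\bf admissible} if $w_\star=w^\star=0$ on $\T$ and
$(D_{w_\star})$ holds.
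\end{definition}

\begin{remark}\label{nomin}
If $\Omega$ is bounded and a continuous $w$ does not drain at $x$, then $w$ has
a local minimum in $\Omega$. Indeed, for some $\eps>0$ the component $O$ of
$\{w<w(x)+\eps\}$ containing $x$ lies in $\Omega$. It is open and bounded, and
$w=w(x)+\eps$ on $\partial O$, so $w$ attains its minimum over $\bar O$ in $O$.
\end{remark}

\section{Statement of Main Results and Remarks}\label{main}

\begin{theorem}\label{thm1}
Assume $(H_1)$-$(H_4)$ in the control case. Then every admissible solution $w$
of \eqref{hj} satisfies
\begin{equation}\label{bound}
\big|\,[0,v(x))\setminus\Sigma(v)\,\big|\;\le\;w_\star(x)\;\le\;w^\star(x)\;\le\;
v(x)\qquad\forall x\in\R^N .
\end{equation}
In particular, if $|\Sigma(v)|=0$, then $w$ is continuous and $w\equiv v$.
\end{theorem}

The lower bound comes from the next theorem, which allows two players and
arbitrary boundary values, and requires no controllability.

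\begin{theorem}\label{thm2}
Assume $(H_1)$, $(H_3)$ and $(H_4)$. Let $u$ be a subsolution and $w$ a
supersolution of \eqref{hj}. If $u\le w$ on $\T$ and $(D_w)$ holds, then
\[
u(x)-w(x)\;\le\;\big|\,\Sigma(u)\cap[\inf w,\,u(x)]\,\big|\qquad\forall x\in\R^N .
\]
\end{theorem}

\begin{remark}
Under $(H_5)$-$(H_6)$ we have $e\equiv\infty$ (cf.\ Lemma \ref{loc}). Then
$\Sigma(v)=\emptyset$, and $(D_w)$ only says that $w$ is bounded from below. So
Theorem \ref{thm1} contains \cite[Theorem 1]{Mal}, and Theorem \ref{thm2}
extends its uniqueness assertion to games. When either hypothesis fails,
boundedness from below is no longer enough, even if $\Sigma(v)$ is finite
(cf.\ Remarks \ref{rkfin} and \ref{rkinf}).
\end{remark}

\begin{remark}\label{vadm}
In the setting of Theorem \ref{thm1}, if $v$ is finite and continuous, then it
is admissible. It is a solution by dynamic programming. It drains everywhere
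because $v\le v(x)+\eps$ along an $\eps$-optimal trajectory from $x$ to $\T$.
\end{remark}

\begin{remark}\label{sharp}
In Example \ref{ex}, every stalling trajectory decreases to a point of $S$, and
the velocity $-\rho$ leads to the nearest such point. Hence
$e(x)=x-\max(S\cap[0,x])$ if this intersection is nonempty, and $e(x)=\infty$
otherwise. It follows that $\Sigma(v)=S$. Thus, for every such $S$, both ends of
\eqref{bound} are attained identically by Lipschitz admissible solutions of a
problem with smooth data.
\end{remark}

\section{Main Lemmas}\label{ml}

We assume $(H_1)$, $(H_3)$ and $(H_4)$ from now on. Besides the stability of
sub- and supersolutions under relaxed limits \cite[\S6]{CIL}, we use the
following known facts.

\begin{itemize}
\item[$(F_1)$] A sequence of trajectories with convergent initial points has a
subsequence that converges locally uniformly to a trajectory
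\cite[Chapter 4]{CLSW}.
\item[$(F_2)$] In the control case, a locally bounded subsolution $u$ satisfies
$u(y(0))\le c(t)+u(y(t))$ for each trajectory with $y([0,t])\subset\Omega$
(cf.\ \cite{Sor} and \cite[Lemma 4.1 and \S7.1]{Mal}).
\item[$(F_3)$] In the control case, let $g$ be locally bounded and satisfy
$g(x)\le\inf\{c(t)+g(y(t))\}$ for all $x$ and $t$, the infimum being over
trajectories from $x$. Then $g^\star$ is a subsolution. Also, $g_\star$ is a
supersolution on any open set on which equality holds for small $t$, locally
uniformly in $x$ \cite[Chapter V]{BCD}.
\item[$(F_4)$] Let $K\subset\R^n$ be closed, and let $\Phi$ be a continuous
multifunction with nonempty compact convex values. Suppose
$\min_{\xi\in\Phi(X)}\nu\cdot\xi\le0$ for every $X\in K$ and every proximal
normal $\nu$ to $K$ at $X$. Then from each point of $K$ there starts a solution
of $\dot X\in\Phi(X)$ that stays in $K$ and exists as long as it remains bounded
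\cite[\S4.2]{CLSW}.
\end{itemize}

The first lemma locates the critical values.

\begin{lemma}\label{loc}\
\begin{itemize}
\item[(a)] If $x_n\to x$ and $e(x_n)\to0$, then $x\in\Z$. Every cluster point at
infinite time of a stalling trajectory lies in $\Z\cap\Omega$.
\item[(b)] If $(H_5)$ and $(H_6)$ hold, then $e\equiv\infty$.
\item[(c)] If $\Omega$ is bounded, or if $(H_6)$ holds and $\Z$ is bounded, then
\begin{equation}\label{cpt}
\{x:e(x)<\eps\}\ \text{ is bounded for some }\eps>0 .
\end{equation}
\item[(d)] If \eqref{cpt} holds and $u$ is finite and continuous at each point
of $\Z$, then $\Sigma(u)\subset u(\Z)$. Without \eqref{cpt}, if $u:\R^N\to\R$ is
continuous, then each $t\in\Sigma(u)\setminus u(\Z)$ is the limit of a sequence
$u(x_n)$ with $\|x_n\|\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
The first claim of (a) follows from $(F_1)$. Tails of a stalling trajectory
stall, so $e(y(s))\to0$ as $s\to\infty$, which gives the second claim. Under
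$(H_6)$ every stalling trajectory has a cluster point, while $(H_5)$ gives
$\Z\cap\Omega=\emptyset$. This proves (b).

Part (c) is clear for bounded $\Omega$. Otherwise, choose $R>0$ with
$\Z\subset\{\|x\|<R\}$. By (a), there is an $\eps>0$ with $e\ge\eps$ on the
sphere $\|x\|=R$. A stalling trajectory that starts outside this sphere must
cross it, since it has a cluster point in $\Z$. Its cost is therefore at least
$\eps$.

For (d), let $t\in\Sigma(u)$. There are $x_n$ and $t_n\to t$ with $e(x_n)\to0$
and $u_\star(x_n)\le t_n\le u^\star(x_n)$. If a subsequence of $x_n$ converges to
$x$, then $x\in\Z$ and $t=u(x)$. Otherwise $\|x_n\|\to\infty$.
\end{proof}

The next lemma produces stalling trajectories. The idea of following one
trajectory between a subsolution and a supersolution comes from the theory of
minimax solutions \cite{Sub}. We prove it by doubling variables.

\begin{lemma}\label{prop}
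Let $u$ be a subsolution and $w$ a bounded-from-below supersolution, with
$u\le w$ on $\T$. If $\mu:=u(\bar x)-w(\bar x)>0$, then there is a stalling
trajectory from $\bar x$ such that
\[
u(y(s))-w(y(s))\ge\mu\quad\text{and}\quad w(y(s))\le w(\bar x)-c(s)\qquad
\forall s\ge0 .
\]
\end{lemma}

\begin{proof}
The set $K:=\{(x,z):w(x)\le z\le u(x)-\mu\}$ is closed. Its projection
$\{u-w\ge\mu\}$ is closed in $\R^N$ and lies in $\Omega$. We will apply $(F_4)$
with $\Phi(x,z):=\{(\xi,-\lambda):(\xi,\lambda)\in F(x)\}$. By $(H_3)$-$(H_4)$,
solutions of this inclusion do not blow up. We thus get a trajectory from
$\bar x$ with $(y(s),w(\bar x)-c(s))\in K$ for all $s$. It satisfies both
inequalities, and it stalls because $c(\infty)\le w(\bar x)-\inf w$.

It remains to verify the hypothesis of $(F_4)$. Let $\nu$ be a proximal normal
to $K$ at $X_0=(x_0,z_0)$. For large $M$, the function
$\varphi(X):=\nu\cdot(X-X_0)-M\|X-X_0\|^2$ is negative on $K\setminus\{X_0\}$.
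Let $E\subset\Omega$ be a closed ball centered at $x_0$, and let $\omega$ be a
modulus of continuity for $\ell$ in $x$ on $E\times A\times B$. For integers
$m,n\ge1$, set $\theta(t):=m^{-1}\exp(mt)$, and let $(x,x',z)$ maximize the upper
semicontinuous function
\[
\Psi(x,x',z):=\varphi(x,z)-\tfrac n2\|x-x'\|^2-\theta(z-u(x)+\mu)-\theta(w(x')-z)
\]
over $E\times E\times[z_0-1,z_0+1]$. The maximum is at least
$\Psi(x_0,x_0,z_0)\ge-2/m$. Hence $\varphi(x,z)\ge-2/m$, and the positive numbers
\[
\alpha:=\theta'(z-u(x)+\mu),\qquad \beta:=\theta'(w(x')-z)
\]
are at most $Cm$, with $C$ independent of $m$ and $n$. For fixed $m$ we have
$n\|x-x'\|^2\to0$ as $n\to\infty$ \cite[Proposition 3.7]{CIL}. Choose $n=n(m)$ so
that
\begin{equation}\label{err}
\|x-x'\|+Ln\|x-x'\|^2+Cm\,\omega(\|x-x'\|)\le1/m .
\end{equation}
Both $z-u(x)+\mu$ and $w(x')-z$ are at most $m^{-1}\log(Cm)$. By semicontinuity,
every cluster point of $(x,z)$ as $m\to\infty$ lies in $K\cap\{\varphi\ge0\}$. So
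$(x,z)\to X_0$, and the maximizer is interior for large $m$.

Put $p:=n(x-x')$. Varying $z$ gives $\alpha-\beta=\varphi_z(x,z)$. Since $\theta$
has a smooth increasing inverse, varying $x$ shows that $u$ is touched from
above at $x$ by a smooth function with gradient $(p-D_x\varphi(x,z))/\alpha$.
Likewise, $w$ is touched from below at $x'$ by one with gradient $p/\beta$.
Choose $b$ from the subsolution inequality, and then $a$ from the supersolution
inequality, so that
\begin{align*}
-f(x,a,b)\cdot(p-D_x\varphi(x,z))-\alpha\,\ell(x,a,b)&\le0,\\
-f(x',a,b)\cdot p-\beta\,\ell(x',a,b)&\ge0 .
\end{align*}
Subtracting and using \eqref{err}, we obtain
\[
D\varphi(x,z)\cdot\big(f(x,a,b),-\ell(x,a,b)\big)
\le Ln\|x-x'\|^2+\beta\,\omega(\|x-x'\|)\le1/m .
\]
Letting $m\to\infty$ along a subsequence on which $(a,b)$ converges gives
$\min_{\xi\in\Phi(X_0)}\nu\cdot\xi\le0$.
\end{proof}

Finally, we need to flatten a subsolution near its critical values, a familiar
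device in applications of Sard's theorem.

\begin{lemma}\label{flat}
Let $U\subset\R$ be a finite union of open intervals that is bounded from below,
and set $\chi(t):=t-|U\cap(-\infty,t]|$. If $u$ is a subsolution, then so is
$\chi\circ u$.
\end{lemma}

\begin{proof}
Since $\ell\ge0$, we have $H(x,\lambda p)\le\lambda H(x,p)$ for
$0\le\lambda\le1$. Hence $\psi\circ u$ is a subsolution whenever
$\psi\in C^1(\R)$ and $0<\psi'\le1$, as one sees by composing test functions with
$\psi^{-1}$. The function $\chi$ is a uniform limit on $\R$ of such $\psi$.
\end{proof}

\section{Proofs of Main Results}\label{prf}

\begin{proof}[Proof of Theorem \ref{thm2}]
Suppose the inequality fails at $x_0$. Set $t_0:=u(x_0)$ and
$\Sigma_0:=\Sigma(u)\cap[\inf w,t_0]$, so that $|\Sigma_0|<t_0-w(x_0)$. Since
$\Sigma_0$ is compact, there is a set $U$ as in Lemma \ref{flat} with
\[
\Sigma_0\cup[t_0,\infty)\subset U,\qquad |U\cap(-\infty,t_0]|<t_0-w(x_0).
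\]
The corresponding $\chi$ is nondecreasing, bounded above, and constant on the
closure of each component of $U$, and $\chi(t)\le t$. Thus
$\tilde u:=\chi\circ u$ is a subsolution with $\tilde u\le w$ on $\T$, and
\[
\mu:=\sup(\tilde u-w)\in(0,\infty).
\]
This supremum need not be attained. Call $(x_n)$ \emph{maximizing} if
$(\tilde u-w)(x_n)\to\mu$, and set
\[
\sigma:=\lim_{\delta\downarrow0}\ \inf\{w(x):\tilde u(x)-w(x)>\mu-\delta\}
\in[\inf w,\ \sup\chi].
\]
Every maximizing sequence has $\liminf w(x_n)\ge\sigma$. Call a maximizing
sequence \emph{lowest} if $\limsup w(x_n)\le\sigma$. Lowest sequences exist, by
the definition of $\sigma$.

\smallskip\noindent{\bf Step 1:} \emph{Every lowest sequence has $e(x_n)\to0$.}
For large $n$, apply Lemma \ref{prop} to $\tilde u$ and $w$ at $x_n$ to get a
stalling trajectory $(y_n,c_n)$. Choose $s_n$ with
$c_n(s_n)\ge c_n(\infty)/2\ge e(x_n)/2$. The sequence $y_n(s_n)$ is maximizing, so
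\[
e(x_n)/2\le w(x_n)-w(y_n(s_n))\le o(1).
\]

\smallskip\noindent{\bf Step 2:} \emph{Choice of a noncritical level.}
Fix a lowest sequence. After discarding finitely many terms, we have
$e(x_n)<\infty$ and $(\tilde u-w)(x_n)>1/n$. In particular $u(x_n)>\inf w$.
Passing to a subsequence, let $u(x_n)\to t\in[\inf w,\infty]$. If $t\le t_0$,
then $t\in\Sigma_0\subset U$ by Step 1. Otherwise $u(x_n)>t_0$ eventually. In
both cases we may assume that all $u(x_n)$ lie in one component of $U$. Let
$\tau$ be its left endpoint. Then
\[
\tau\ge\chi(\tau)=\tilde u(x_n)>\inf w .
\]
Since $\tau\notin U$, we have $\tau<t_0$ and $\tau\notin\Sigma_0$. Therefore
$\tau\notin\Sigma(u)$.

\smallskip\noindent{\bf Step 3:} \emph{Descent to that level.}
By $(D_w)$, there are connected sets $P_n\ni x_n$ that meet $\T$ and on which
$w\le w(x_n)+1/n$. On $P_n^+:=P_n\cap\{u\ge\tau\}$ we have
\begin{equation}\label{plus}
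\tilde u-w\ \ge\ \chi(\tau)-w(x_n)-1/n\ =\ (\tilde u-w)(x_n)-1/n\ >\ 0 .
\end{equation}
So $P_n^+$ misses $\T$. It is thus a nonempty, proper, relatively closed subset
of $P_n$, and it cannot be relatively open. Hence some $x_n'\in P_n^+$ is a limit
of points where $u<\tau$, which gives
\[
u_\star(x_n')\le\tau\le u(x_n').
\]
By \eqref{plus} and the bound $w(x_n')\le w(x_n)+1/n$, the sequence $(x_n')$ is
lowest. Step 1 gives $e(x_n')\to0$, so $\tau\in\Sigma(u)$. This contradicts
Step 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Apply $(F_2)$ to $w^\star$ along a trajectory that reaches $\T$, and let $t$
increase to the first hitting time. Since $w^\star$ is upper semicontinuous and
null on $\T$, this gives $w^\star\le v$.

For the lower bound, fix $R>0$ and set $u:=(\min\{v,R\})^\star$. The inequality
$v(y(0))\le c(t)+v(y(t))$ holds along all trajectories, and it passes to
$\min\{v,R\}$. So $u$ is a subsolution by $(F_3)$. By $(H_2)$ and the local
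boundedness of $f$ and $\ell$, we have $v^\star=0$ on $\T$, so $u=0$ there.

If $t<R$ and $u_\star(x)\le t\le u(x)$, then $v_\star(x)\le t\le v^\star(x)$.
Since $0\le u\le R$, it follows that $\Sigma(u)\subset\Sigma(v)\cup\{R\}$, a subset
of $[0,\infty)$. Theorem \ref{thm2} now gives
\[
w_\star(x)\ \ge\ u(x)-|\Sigma(v)\cap[0,u(x)]|\ \ge\
\big|\,[0,\min\{v(x),R\})\setminus\Sigma(v)\,\big| .
\]
Letting $R\to\infty$ proves \eqref{bound}.
\end{proof}

The following form of Theorem \ref{thm1} includes existence.

\begin{corollary}\label{use}
Assume $(H_1)$-$(H_4)$ and \eqref{cpt} in the control case. Suppose that $v$ is
finite on $\R^N$ and continuous at each point of $\Z$, and that $|v(\Z)|=0$.
Then $v$ is continuous and is the unique admissible solution.
\end{corollary}

\begin{proof}
Since $v$ is finite and $v^\star=0$ on $\T$, continuous dependence on initial
data shows that $v$ is locally bounded. So $v$ is a solution, by $(F_3)$. Suppose
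$v^\star-v_\star=\mu>0$ at some point. Lemma \ref{prop} then gives a stalling
trajectory in the closed set $\{v^\star-v_\star\ge\mu\}$. It is bounded, by
\eqref{cpt} and because $e(y(s))\to0$. It therefore has a cluster point in $\Z$,
at which $v$ is discontinuous. This contradiction shows that $v$ is continuous.
Now apply Remark \ref{vadm}, Lemma \ref{loc}(d) and Theorem \ref{thm1}.
\end{proof}

\section{Three Applications}\label{app}

\subsection{Vanishing Lagrangians}

When $\Z$ is countable, no additional regularity of the data is needed. Theorem
\ref{thm2} and Lemma \ref{loc}(c),(d) give the following at once.

\begin{corollary}\label{count}
Assume $(H_1)$, $(H_3)$ and $(H_4)$. Let $\Z$ be bounded and countable, and
suppose that $(H_6)$ holds or $\Omega$ is bounded. If $w_1$ and $w_2$ are
continuous solutions of \eqref{hj} that agree on $\T$ and satisfy $(D_{w_1})$ and
$(D_{w_2})$, then $w_1\equiv w_2$.
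\end{corollary}

\begin{remark}\label{rkfin}
The necessity of $(H_5)$ is shown in \cite[Example 1.1]{Mal} by the equation
$|w'|=x^2(x^2-1)^2(x^2-4)^2$ with $\T=\{0\}$. There $\Z=\{0,\pm1,\pm2\}$, so $v$
is the unique admissible solution by Corollary \ref{use}. The second nonnegative
solution given in \cite{Mal} does not drain at $\pm2$.
\end{remark}

For games, draining can be automatic even though $(H_5)$ fails.

\begin{corollary}
Let $\Omega\subset\R^2$ be bounded and open, let $\kappa>0$, and let
$\ell:\R^2\to[0,\infty)$ be continuous with countably many zeros. Then two
viscosity solutions in $C(\bar\Omega)$ of
\[
|w_{x_1}|-\kappa|w_{x_2}|-\ell(x)=0\quad\text{in }\Omega
\]
that agree on $\partial\Omega$ are equal.
\end{corollary}

\begin{proof}
Take $A=B=[-1,1]$ and $f=(a,\kappa b)$, so that $\Z=\ell^{-1}(0)\cap\bar\Omega$.
Extend both solutions to $\T$ by the same bounded continuous extension of their
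boundary values. Suppose one of them, $w$, fails to drain somewhere, and take
$O$ as in Remark \ref{nomin}. For small $\eta>0$, the function $w-\eta x_2$ has a
local minimum in $O$. This is impossible, since $H(x,(0,\eta))<0$. So Corollary
\ref{count} applies.
\end{proof}

We next consider the Fuller dynamics with a Lagrangian whose zero set may have
positive measure. In \cite[\S6.1]{Mal}, the function $g$ below vanishes only at
the origin.

\begin{corollary}
Let $N=2$, $A=[-1,1]$, $f(x,a)=(x_2,a)$ and $\ell(x,a)=g(x_1)$. Assume that
$g\ge0$ is locally H\"older continuous with exponent $1/2$, that
$\liminf_{|s|\to\infty}g(s)>0$, and that $G:=g^{-1}(0)$ has empty interior. Then,
for every target satisfying $(H_2)$, $v$ is the unique admissible solution of
$-x_2w_{x_1}+|w_{x_2}|-g(x_1)=0$.
\end{corollary}

\begin{proof}
We check the hypotheses of Corollary \ref{use}. Choose $R,g_0>0$ with $g\ge g_0$
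outside $[-R,R]$. If $|x_2|\ge4R+1$ or $|x_1|\ge5R+3$, then along any trajectory
from $x$, the coordinate $y_1$ spends at least half of the time interval $[0,1]$
outside $[-R,R]$. So $e(x)\ge g_0/2$ for such $x$, which gives \eqref{cpt}.

Along a cost-free trajectory, $y_1$ stays in $G$ and is therefore constant. Hence
$\Z\subset G\times\{0\}$. The system is controllable, so $v$ is finite. Points
near a rest point $(s,0)$ can be steered to it and reached from it in small time,
so $v$ is continuous there.

One can move from $(s,0)$ to $(t,0)$ in time $2|s-t|^{1/2}$ with $y_1$ between
$s$ and $t$. Partition $\R$ into intervals $J$ of length $r\le1$. If $J$ meets the
compact set $G$, then $g\le C|J\setminus G|^{1/2}$ on $J$. Summing over these $J$,
we obtain
\[
|v(G\times\{0\})|\le2C\sum_J|J|^{1/2}|J\setminus G|^{1/2}
\le2C\Big(\sum_J|J|\Big)^{1/2}\Big(\sum_J|J\setminus G|\Big)^{1/2}.
\]
As $r\to0$, the first sum on the right stays bounded and the second tends to zero.
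\end{proof}

\subsection{Degenerate Eikonal Equations}

Let $A$ be the closed unit ball, $f(x,a)=a$, and $\ell=\ell(x)\ge0$ continuous.
Then $(H_1)$-$(H_4)$ hold for every target, $\Z=\ell^{-1}(0)\cap\bar\Omega$, and
the HJBE is
\begin{equation}\label{eik}
\|Dw(x)\|-\ell(x)=0 .
\end{equation}
Let $d(x,x')$ be the infimum of $\int_\gamma\ell\,ds$ over rectifiable curves
$\gamma$ from $x$ to $x'$. Then $v=d(\cdot,\T)$ is continuous, and hence
admissible. We recall two standard facts \cite{BCD,FS}. A continuous function is a
subsolution of \eqref{eik} in an open set if and only if its increment along each
rectifiable curve $\gamma$ in that set is at most $\int_\gamma\ell\,ds$. Also, if
$K$ is closed and nonempty and $g\ge0$, then $\inf_{z\in K}\{g(z)+d(\cdot,z)\}$ is
a solution off $K$.

\begin{theorem}\label{thm3}
Let $N\ge2$ and $m\ge1$ be integers, and set $k:=m(N-1)$.
\begin{itemize}
\item[{\rm(a)}] Let $\ell^m\in C^{k-1,1}_{\rm loc}(\R^N)$, and suppose that $(H_6)$
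holds or $\Omega$ is bounded. Then $v$ is the unique admissible solution of
\eqref{eik}.
\item[{\rm(b)}] For each $\alpha\in(0,1)$, there are a bounded $\Omega$ and an
$\ell$ satisfying $(H_6)$, with $\ell^m\in C^{k-1,\alpha}_{\rm loc}(\R^N)$, for
which \eqref{eik} has a continuum of Lipschitz admissible solutions without local
minima in $\Omega$.
\end{itemize}
\end{theorem}

No condition is placed on the zero set of $\ell$. For instance, in the plane part
(a) covers every locally Lipschitz $\ell\ge0$ that satisfies $(H_6)$.

The proof uses the following Sard lemma. For $m=2$ it is essentially due to Fathi,
Figalli and Rifford \cite[Theorem 1.2]{FFR}; see also \cite{Sorr}. We give a short
proof by Yomdin's method. It rests on the fact that there is a constant
$C_0=C_0(N,k)$ with the following property \cite[Chapter 4]{YC}. If $Q$ is a closed
cube of side $r$ and $P$ is a polynomial of degree at most $k$, then
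$Q\cap\{P\le0\}$ has at most $C_0$ components, and any two points of a component
are joined within it by a curve of length at most $C_0r$.

\begin{lemma}\label{sard}
Let $N,m,k$ be as in Theorem \ref{thm3}. If $u$ is a continuous subsolution of
\eqref{eik} in an open set $O$, and $V:=\ell^m\in C^{k-1,1}_{\rm loc}(O)$, then
$|u(O\cap\ell^{-1}(0))|=0$.
\end{lemma}

\begin{proof}
It suffices to treat a closed cube $Q_0\subset O$. Divide it into dyadic subcubes
$Q$ of side $r$. Let $P_Q$ be a best uniform approximation to $V$ on $Q$ of degree
at most $k$, and write the error as $\eta_Qr^k$. Let $\eta_r$ be the step function
equal to $\eta_Q$ on $Q$. By Taylor's theorem, the $\eta_r$ are uniformly bounded,
and $\eta_r(x)\to0$ as $r\to0$ wherever $D^{k-1}V$ is differentiable. By
Rademacher's theorem, this is almost everywhere.

The set $Y:=Q\cap\{P_Q\le\eta_Qr^k\}$ contains $Q\cap\ell^{-1}(0)$, and
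$\ell\le(2\eta_Q)^{1/m}r^{N-1}$ on $Y$. So $u$ oscillates by at most
$C_0(2\eta_Q)^{1/m}r^N$ on each component of $Y$. Summing gives
\[
|u(Q_0\cap\ell^{-1}(0))|\le C_0^2\int_{Q_0}(2\eta_r)^{1/m}\,dx ,
\]
and the right side tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
(a) The function $v$ is a subsolution on all of $\R^N$. For bounded $\Omega$, the
claim therefore follows from Lemma \ref{sard} and Corollary \ref{use}.

Now assume $(H_6)$. We first show that $d(0,x)\to\infty$ as $\|x\|\to\infty$. If
not, there are curves $\gamma_n$ of cost at most $C$ from $0$ to points that tend
to infinity. After a diagonal extraction, the first point of $\gamma_n$ on the
sphere of radius $j$ converges to some $z_j$, for each integer $j\ge1$. By
continuity of $d$, we have $\sum_jd(z_j,z_{j+1})\le C$. Joining the $z_j$ by nearly
optimal curves gives an unbounded trajectory of finite cost, contrary to $(H_6)$.

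For $R>0$, the function $u:=\min\{v,R-d(0,\cdot)\}$ satisfies
$|u(x)-u(x')|\le d(x,x')$, so it is a continuous subsolution on $\R^N$. It is
nonpositive on $\T$ and tends to $-\infty$ at infinity. By Lemmas \ref{loc}(d) and
\ref{sard}, $|\Sigma(u)|=0$. Theorem \ref{thm2} gives $u\le w_\star$ for every
admissible $w$. Letting $R\to\infty$ gives $v\le w_\star$, while $w^\star\le v$ by
Theorem \ref{thm1}.

(b) We use a function that is not constant on an arc of critical points, as Whitney
\cite{Whi} did; Mather \cite{Mat} built examples of Aubry sets in a similar way.
Set $q:=1+(k-1+\alpha)/m$, so that $1<q<N$. For such $q$, Assouad \cite{Ass}
constructed a curve $\gamma:[0,1]\to\R^N$ for which $\|\gamma(s)-\gamma(t)\|^q$ is
comparable to $|s-t|$. Let $\Gamma$ be its image and $\delta:=\dist(\cdot,\Gamma)$.
Let $\Delta$ be the regularized distance \cite[Chapter VI]{Ste}. It is comparable to
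$\delta$, and it is smooth off $\Gamma$ with $\|D^j\Delta\|\le C_j\delta^{1-j}$. Set
$\ell:=\Delta^{q-1}$. Then $\|D^j(\ell^m)\|\le C_j'\delta^{k-1+\alpha-j}$ off
$\Gamma$, so $\ell^m\in C^{k-1,\alpha}_{\rm loc}$. Condition $(H_6)$ holds because
$\ell\to\infty$ at infinity.

Define $h(\gamma(t)):=t$, so that $|h(z)-h(z')|\le C\|z-z'\|^q$ on $\Gamma$. Off
$\Gamma$, set $h:=\sum_ih(z_i)\varphi_i$, where $(\varphi_i)$ is the Whitney
partition of unity and $z_i\in\Gamma$ is nearest to the $i$th Whitney cube
\cite[Chapter VI]{Ste}. Near any $x\notin\Gamma$, a bounded number of terms occur,
and they satisfy $\|z_i-x\|\le C\delta(x)$ and $\|D\varphi_i(x)\|\le C/\delta(x)$.
Since $\sum\varphi_i=1$, we get $\|Dh\|\le C\delta^{q-1}$ off $\Gamma$, and
$|h(x)-h(z)|\le C\|x-z\|^q$ for $z\in\Gamma$. Thus $h\in C^1(\R^N)$ and
$\eps_0\|Dh\|\le\ell$ for some $\eps_0>0$. Consequently,
\begin{equation}\label{arc}
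d(\gamma(s),\gamma(t))\ge\eps_0|s-t| .
\end{equation}

Take an open ball $E\supset\Gamma$ and set $\Omega:=E\setminus\{\gamma(0)\}$. Note
that $d(\Gamma,\partial E)>0$. For $0<\eps\le\min\{\eps_0,d(\Gamma,\partial E)\}$,
define
\[
w_\eps(x):=\min\Big\{v(x),\ \min_{0\le t\le1}\big[\eps t+d(x,\gamma(t))\big]\Big\}.
\]
This is a Lipschitz subsolution that is null on $\T$, and it is a solution in
$\Omega\setminus\Gamma$. On $\Gamma$ the supersolution inequality is automatic, since
$\ell=0$ there. By \eqref{arc}, $w_\eps(\gamma(t))=\eps t$. So the $w_\eps$ are
distinct and have no local minima on $\Gamma\cap\Omega$. They have none in
$\Omega\setminus\Gamma$ either, since $H(x,0)<0$ there. By Remark \ref{nomin}, they
are admissible.
\end{proof}

\begin{remark}\label{rkinf}
Theorem \ref{thm1} also applies when $(H_6)$ fails. Take $N=2$ and
$\ell(x)=(1+\sqrt{\|x\|})^{-p}$. The case $0\le p\le2$ is \cite[Corollary 6.4]{Mal}.
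If $p>2$, then $d(x,x')\to0$ as $\|x\|,\|x'\|\to\infty$, as one sees by moving
radially outward and around a large circle. So $v$ has a limit at infinity. Since
$\Z=\emptyset$, Lemma \ref{loc}(d) shows that $\Sigma(v)$ has at most one point.
Hence $v$ is the unique admissible solution, for every target. Boundedness from below
would not suffice here, contrary to what is stated in \cite[Remark 6.5]{Mal}. Indeed,
for $\T=\{0\}$ the function $-v$ is a bounded classical solution in $\Omega$.
\end{remark}

\subsection{Shape-From-Shading Equations}

Under vertical light, the height $w$ of a Lambertian surface and the intensity $I$ of
its image are related by
\begin{equation}\label{sfs}
I(x)\sqrt{1+\|Dw(x)\|^2}-1=0 .
\end{equation}
The singular set $\{I=1\}$ contains the local maxima and saddle points of a smooth
surface, as well as its local minima. The next result shows that for $C^{1,1}$ images,
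interior heights are needed only at the local minima, however complicated the singular
set is.

\begin{corollary}
Let $D\subset\R^2$ be bounded and open, and let $I\in C^{1,1}_{\rm loc}(D)$ satisfy
$0<I\le1$. Let $w_1,w_2\in C(\bar D)$ be viscosity solutions of \eqref{sfs} in $D$. If
$w_1\le w_2$ on $\partial D$ and at every local minimum point of $w_2$ in $D$, then
$w_1\le w_2$ in $D$. Hence two solutions that agree on $\partial D$ and at the local
minima of each are equal. For every $\alpha\in(0,1)$, both statements fail for some $D$
and some $I\in C^{1,\alpha}(\bar D)$.
\end{corollary}

\begin{proof}
Equation \eqref{sfs} has the same viscosity solutions as \eqref{eik} with
$\ell^2=I^{-2}-1\in C^{1,1}_{\rm loc}(D)$. Suppose that
$\Omega:=\{x\in D:w_1(x)-\eps>w_2(x)\}$ is nonempty for some $\eps>0$. Its closure lies
in $D$. Extend $\ell$ and $w_2$ from $\bar\Omega$ to bounded continuous functions
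$\ell\ge0$ and $w$ on $\R^2$. Set $u:=w_1-\eps$ on $\bar\Omega$ and $u:=w$ elsewhere, so
that $u$ is continuous.

By hypothesis, $w$ has no local minimum in $\Omega$, so $(D_w)$ holds by Remark
\ref{nomin}. Lemma \ref{loc} and Lemma \ref{sard}, applied to $w_1$ in $D$ with
$N=m=2$, give $|\Sigma(u)|=0$. Theorem \ref{thm2} then yields $u\le w$, a contradiction.

For the last claim, take $\ell$ and $D=\Omega$ from Theorem \ref{thm3}(b) with $N=m=2$,
and set $I:=(1+\ell^2)^{-1/2}$.
\end{proof}

\section{The Smallest Admissible Solution}\label{least}

For bounded $\Omega$, we can say exactly how far uniqueness fails when
$|\Sigma(v)|>0$. Let $\Z_\delta$ be the open $\delta$-neighborhood of $\Z$. A
{\bf $\delta$-path} is a finite concatenation of arcs of trajectories, charged at their
cost, and continuous curves in $\Z_\delta$, which are free. Let $v^\delta(x)$ be the
infimum of the costs of $\delta$-paths from $x$ to $\T$. Then $0\le v^\delta\le v$, and
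$v^\delta$ increases to a limit $v^0$ as $\delta\downarrow0$.

\begin{theorem}\label{thm4}
Assume $(H_1)$-$(H_4)$ in the control case. Let $\Omega$ be bounded and $v$ be finite.
Then $v^0$ is the smallest admissible solution of \eqref{hj} and $v$ is the largest. In
particular, there is exactly one admissible solution, continuous or not, if and only if
$v^0\equiv v$.
\end{theorem}

\begin{proof}
As in Corollary \ref{use}, $v$ is locally bounded and $v^\star=0$ on $\T$. By $(F_3)$,
the functions $(v^\delta)^\star$ and $(v^0)^\star$ are subsolutions, and they are null on
$\T$. The set $\Z_\delta$ has finitely many components, and $v^\delta$ is constant on
each. So $\Sigma((v^\delta)^\star)$ is finite, by Lemma \ref{loc}. Theorem \ref{thm2}
therefore gives
\begin{equation}\label{min}
v^0\le w\quad\text{for each supersolution $w$ that is null on $\T$ and satisfies $(D_w)$.}
\end{equation}

Set $\underline v:=\sup_\delta(v^\delta)_\star\le v^0$. By monotonicity, $\underline v(x)$
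is the least value of $\liminf v^{\delta_n}(x_n)$ over all $x_n\to x$ and $\delta_n\to0$.
We show that \eqref{min} applies to $\underline v$.

Near a point of $\Omega\setminus\overline{\Z_\delta}$, every $\delta$-path to $\T$ follows
a trajectory for a uniformly positive time. By $(F_3)$, $(v^\delta)_\star$ is a
supersolution on that open set. By stability, $\underline v$ is a supersolution in
$\Omega\setminus\Z$. Now let $\underline v-\phi$ have a local minimum at
$z\in\Omega\cap\Z$, with $\phi\in C^1$. There is a cost-free trajectory $y$ from $z$ that
stays in $\Z$. Each $(v^\delta)_\star$ is constant along it, and hence so is
$\underline v$. Thus $\phi(y(s))\le\phi(z)$ for small $s$. Any cluster point $\xi$ of
$(y(s)-z)/s$ as $s\downarrow0$ satisfies $(\xi,0)\in F(z)$ and $\xi\cdot D\phi(z)\le0$. So
$H(z,D\phi(z))\ge0$, and $\underline v$ is a supersolution.

To see that $\underline v$ drains at $x\in\Omega$, choose $x_n\to x$ and $\delta_n\to0$ with
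$v^{\delta_n}(x_n)\to\underline v(x)$. Let $P_n\subset\bar\Omega$ be the image of a
$(1/n)$-optimal $\delta_n$-path from $x_n$, stopped when it first meets $\T$. On $P_n$ we
have $v^{\delta_n}\le v^{\delta_n}(x_n)+1/n$. A subsequence of the $P_n$ converges in the
Hausdorff metric to a compact connected set. This set contains $x$ and meets $\T$, and
$\underline v\le\underline v(x)$ on it.

Now \eqref{min} gives $v^0=\underline v$. Hence $v^0$ is an admissible solution, and by
\eqref{min} it is the smallest. Finally, $v$ is a solution by $(F_3)$, and the argument of
the previous paragraph, with trajectories in place of $\delta$-paths, shows that $v_\star$
drains. So $v$ is admissible, and it is the largest admissible solution by Theorem
\ref{thm1}.
\end{proof}

\end{document}
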